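# Quartet Methods for Learning Circuits of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the problem of learning Boolean circuits of bounded treewidth, a class that captures read-once formulas over any finite alphabet and sentential decision diagrams of bounded width. The learner may query the target function, but is given neither the circuit nor a tree decomposition. We present the Quartet Recursive Splitting algorithm and prove that, for every fixed treewidth, it learns in polynomial time under every product distribution. The result extends to inputs drawn from a Bayesian network with a known graph, provided that the network and the circuit together have bounded treewidth. No monotonicity, invertibility or genericity is assumed. The algorithm is built on a quartet test that rules out placements of two variables by comparing the ranks of small matrices. Its analysis rests on a new level-one inequality for functions computed on trees.

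## 1 Introduction

Bounded treewidth is the most common reason for inference to be tractable. For Boolean circuits it makes counting and probability computation efficient, and it has become a central parameter in knowledge compilation and probabilistic databases [6, 15]. A circuit of bounded treewidth can be viewed as a latent tree. The inputs sit at the leaves, and each internal node holds one of a bounded number of hidden states.

Learning such a function involves two tasks: finding the tree, and finding the operations at its nodes. When the tree is given, the second task is solved by query algorithms for automata [4, 12, 17]. The first is well understood when each hidden state is a single bit. The target is then a read-once formula, which can be learned with membership and equivalence queries [2], even over generalized bases [7]. Over the standard basis, random examples from a product distribution suffice [22].

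Much less has been published for larger state spaces. Gavaldà and Guijarro [12] raised the problem of unknown structure for ordered binary decision diagrams (OBDDs), where the tree is a path, and Nakamura [18] solved it for width two. For algebraic branching programs, finding an optimal order is NP-hard when the width is unbounded [5]. For tree tensor networks there are heuristics [3], and bounds on copy complexity for quantum states under a gap assumption [9]. Fourier methods [16] do not apply, because the inner product function has bounded treewidth and a flat spectrum. Trees also do not reduce to paths of bounded width, since treewidth $t$ can force OBDD size $n^{\Omega(t)}$ [21].

This work shows that **circuits of any fixed treewidth are learnable in polynomial time from membership queries, with no knowledge of their structure**. The result holds under every product distribution and under a family of dependent distributions.

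Our starting point is the spectral quartet test of Anandkumar, Chaudhuri, Hsu, Kakade, Song and Zhang [1]. In their latent tree models, a hidden vector separating $\{1,2\}$ from $\{3,4\}$ forces the suitably projected second-moment matrices to satisfy the transfer identity
$$\Sigma_{14}=\Sigma_{13}\Sigma_{23}^{-1}\Sigma_{24}.\tag{1}$$
They test quartets through the singular values of these matrices, and use the outcomes only to rule out configurations. Their guarantee needs every pair of leaves to see the hidden state at full rank. For circuits this fails badly. A variable carries only one bit, and a state may become visible only under a rare setting of many other variables.

The *Quartet Recursive Splitting* algorithm replaces two members of the quartet by small sets of variables, which it grows until they see the hidden state. Each test returns a pair of variables. Either the true cut does not separate the pair in the stated direction, or adding the pair raises the certified rank. The second outcome can occur only a bounded number of times, so a polynomial search finds a balanced cut on which (1) holds for most inputs. The identity then reduces the target to a bounded number of smaller targets.

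The main difficulty is to make different pieces of evidence visible on one small subcube. We show that a dense set of bounded treewidth can be reached from a random point by changing a number of bits that does not depend on the dimension. This follows from a polynomial improvement of the classical level-one inequality [19]. For paths of bounded width, the level-one Fourier mass is known to be polylogarithmic [8]. For trees that is false, as recursive majority shows, so a different argument is needed.

Several other ideas are borrowed. The proof of our inequality adapts an idea of Jain, Koehler, Liu and Mossel [14]: a nearly Gaussian sum loses variance when it is stored in finitely many states. Ranks of flattenings were used for tree reconstruction in [10], and (1) is a form of the skeleton decomposition [13]. Describing cuts by small subsets of their two sides follows [20]. Algorithms that move a random point into an arbitrary dense set, at distance of order $\sqrt n$, appear in [11].

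## 2 Preliminaries

### 2.1 Functions with a latent tree

Let $V$ be a set of $n$ variables and let $f:\{0,1\}^V\to\{0,1\}$. Two assignments to $P\subseteq V$ are in the same *class* if they induce the same function of the other variables. If $P$ is a disjoint union of sets $P_j$, then the classes on the $P_j$ determine the class on $P$. This is seen by replacing one part at a time.

For $w\ge2$, say that $f$ has *width at most $w$* if there is a rooted binary tree with leaf set $V$ such that, for each node $v$, the set $L(v)$ of leaves below $v$ has at most $w$ classes. Equivalently, $f$ is a read-once formula with arbitrary binary gates whose wires take $w$ values. The width of a subset of the cube is the width of its indicator. An OBDD is the case where the internal nodes form a path.

Fixing variables does not increase the width. A Boolean combination of $k$ restrictions of $f$ to a common set of variables has width at most $w^k$, because all these restrictions inherit the same tree.

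A *cut* is a set $T\subseteq V$, with complement $\bar T$. It is *balanced* if $n/3\le|T|\le2n/3$. Let $F_T$ be the matrix with entries $f(u,y)$, indexed by rows $u\in\{0,1\}^T$ and columns $y\in\{0,1\}^{\bar T}$. Ranks are taken in characteristic zero. For $n\ge2$, repeatedly descending to the larger child finds a balanced cut $T^*=L(v)$, and
$$\operatorname{rank}F_{T^*}\le w.\tag{2}$$

Put $K:=2^w+1$. A cut $T$ is *$\delta$-wide* if $K$ uniform rows and $K$ uniform columns of $F_T$, all independent, form a nonsingular matrix with probability at least $\delta$.

### 2.2 Assumptions on the circuit and its inputs

The learner may query $f$ at any point, and receives independent samples from a distribution $\mathcal D$.

**Condition 1 (Input distribution).** $\mathcal D$ is a Bayesian network over a known directed acyclic graph $G$ on $V$. Its conditional probabilities are unknown and arbitrary.

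The main case is that $G$ has no edges. Then $\mathcal D$ is an arbitrary unknown product distribution.

**Condition 2 (Treewidth).** $f$ is computed by a circuit of AND, OR and NOT gates with one input gate per variable. Take the underlying undirected graph of the circuit and, for each variable, add a clique on that variable and its parents in $G$. The resulting graph has treewidth at most $t$.

The size, depth and fan-in of the circuit are unrestricted. We use the following result of Bova and Szeider [6, Lemma 1], who call our width the *factor width*.

**Fact 1.** A function computed by a circuit of treewidth $t$ has width at most $2^{(t+2)2^{t+1}}$.

Until Theorem 2, inputs are uniform and $f$ has width at most $w$. The *density* of a subset of a cube is its uniform probability. Implied constants, including degrees of polynomials, may depend on $w$.

## 3 Rank quartet tests

For $z\in\{0,1\}^V$ and $Y\subseteq V$, let $Q(z,Y)$ be the subcube of points that agree with $z$ outside $Y$. Let $g$ be the multilinear polynomial in indeterminates $(\xi_i)_{i\in Y}$ that agrees with $f$ on this subcube. For disjoint $A,B\subseteq Y$, define
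$$M_{A,B}:=\bigl(g(a,b,\xi_{Y\setminus(A\cup B)})\bigr)_{a\in\{0,1\}^A,\ b\in\{0,1\}^B},\qquad \rho_{z,Y}(A,B):=\operatorname{rank}_{\mathbb Q(\xi)}M_{A,B}.$$
The variables in $Y\setminus(A\cup B)$ help to expose hidden states, although they are assigned to neither side. The quartets we test have the form $\{\{A,i\},\{B,j\}\}$. We write $A+i$ for $A\cup\{i\}$.

The subcubes come from a randomized subroutine $\mathsf{Localize}(T,z)$, which returns a small set of variables (Lemma 4).

A *certificate of order $r$* is a tuple $\kappa=(A,B;T_1,\dots,T_r)$, where $A$ and $B$ are disjoint sets of at most $r$ variables each and the $T_s$ are cuts. A *trial* of $\kappa$ draws a uniform $z$, sets
$$Y:=A\cup B\cup\mathsf{Localize}(T_1,z)\cup\dots\cup\mathsf{Localize}(T_r,z),$$
and succeeds if $\rho_{z,Y}(A,B)\ge r$. The calls use independent coins. The certificate is *valid* if a trial succeeds with probability at least $n^{-2r}$. It *agrees* with a cut $T$ if $A\subseteq T$ and $B\subseteq\bar T$. The empty certificate has order zero, is valid, and agrees with every cut.

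> **Algorithm 1.** $\mathsf{RankQuartetTest}(\kappa,T)$
>
> **Input:** a certificate $\kappa=(A,B;T_1,\dots,T_r)$ and a balanced cut $T$ with which it agrees.
>
> 1. For each $(i,j)\in T\times\bar T$, let $\kappa_{ij}:=(A+i,B+j;T_1,\dots,T_r,T)$.
> 2. By repeated trials, estimate the success probability of each $\kappa_{ij}$ to within $\frac12n^{-2r-2}$.
> 3. Return the pair $(i,j)$ with the largest estimate, together with $\kappa_{ij}$.

### 3.1 Properties of the rank quartet test

**On a fixed subcube.** If $A$ and $B$ do not account for the whole rank of a cut, then a single quartet shows it.

**Lemma 1 (Quartets detect rank).**

(a) $\rho_{z,Y}(A,B)$ is nondecreasing in each of $A$, $B$ and $Y$. If $A\subseteq T$ and $B\subseteq\bar T$, it is at most $\operatorname{rank}F_T$.

(b) Let $Y=I\sqcup J$ with $I,J$ nonempty, $A\subseteq I$ and $B\subseteq J$. If $\rho_{z,Y}(I,J)>\rho_{z,Y}(A,B)$, then $\rho_{z,Y}(A+i,B+j)>\rho_{z,Y}(A,B)$ for some $i\in I$ and $j\in J$.

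**Finding the subcube.** To apply Lemma 1, the large rank of a bad cut must be visible at a point $z$ where the current certificate succeeds. Such points may be polynomially rare, so we make the rank visible near almost every point. The first step is the following inequality.

**Lemma 2 (Level-one inequality for trees).** For every $W\ge2$ there are $C\ge1$ and $c\in(0,1)$ with the following property. Let $X\subseteq\{0,1\}^m$ have width at most $W$ and density at least $e^{-\ell}$, where $1\le\ell\le m$. Then the biases $b_i:=\mathbb E[(-1)^{x_i}\mid x\in X]$ satisfy
$$\frac1m\sum_{i=1}^m|b_i|\le C\Bigl(\frac\ell m\Bigr)^{(1+c)/2}.$$

For arbitrary sets the best exponent is $1/2$, attained by Hamming balls. The gain $c$ makes the squared bound summable over $m$. We can therefore fix almost all variables at random, least biased first, and keep $X$ dense.

**Lemma 3 (Steering).** For every $W\ge2$ there are an integer $\Lambda$ and a randomized procedure $\mathsf{Steer}(X,z,\ell)$. It takes a membership oracle for $X\subseteq\{0,1\}^m$, a point $z$ and an integer $\ell\ge1$. In time $(me^\ell)^{O_W(1)}$ it returns a point $x$ such that:

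(a) $x$ and $z$ differ in at most $\Lambda\ell$ coordinates;

(b) for every $X$, if $z$ is uniform, then $x$ takes each value with probability at most $2^{\Lambda\ell-m}$;

(c) if $z$ is uniform and $X$ has width at most $W$ and density at least $e^{-\ell}$, then $x\in X$ with probability at least $1-2e^{-\ell}$.

Steering first the columns and then the rows of a nonsingular submatrix gives the subroutine we need.

**Lemma 4 (Localization).** Let $\delta,\gamma\in(0,1)$. There is a procedure $\mathsf{Localize}(T,z)$ that runs in time $\operatorname{poly}(n/(\delta\gamma))$ and returns a set $Y$ of $O(\log(n/(\delta\gamma)))$ variables. If $T$ is $\delta$-wide and $z$ is uniform, then with probability at least $1-\gamma$,
$$\rho_{z,Y}(Y\cap T,\,Y\setminus T)\ge w+1.$$

**Reliability and progress.** From now on $\gamma:=\frac12n^{-2w}$.

**Lemma 5 (Guarantees of the test).**

(a) A valid certificate that agrees with $T^*$ has order at most $w$.

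(b) For $r\le w$ and $\eta'\in(0,1)$, Algorithm 1 can be run in time $\operatorname{poly}(n/(\delta\eta'))$ with the following guarantee. If $\kappa$ is valid and $T$ is $\delta$-wide, then the returned certificate is valid with probability at least $1-\eta'$.

## 4 The Quartet Recursive Splitting algorithm

Algorithm 2 works from the top down. It looks for a balanced cut $T$, rows $u_1,\dots,u_k$ and columns $y_1,\dots,y_k$, with $k<K$ and $M:=(f(u_a,y_b))_{a,b}$ invertible, such that most inputs $(u,y)$ satisfy
$$f(u,y)=\sum_{a,b}f(u,y_b)\,(M^{-1})_{ba}\,f(u_a,y).\tag{3}$$
This is our form of (1), and we call these data a *skeleton*. The $2k$ functions on the right are restrictions of $f$. They have width at most $w$ even if $T$ is not a cut of the hidden tree, so they can be learned recursively.

> **Algorithm 2.** Quartet Recursive Splitting
>
> **Input:** a membership oracle for $f$, and an accuracy $\epsilon$.
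>
> 1. If $f$ has one variable, query both values and return $f$.
> 2. Run $\mathsf{Search}$ on the empty certificate to obtain a skeleton. If it returns $\bot$, halt with failure.
> 3. Recursively learn each $f(\cdot,y_b)$ and each $f(u_a,\cdot)$ to accuracy $\epsilon/(4K)$.
> 4. Substitute these hypotheses into the right side of (3). Return the indicator that the result equals $1$.

The subroutine $\mathsf{Search}$ proposes cuts and keeps a list of pairs that it will no longer separate. Each rejected cut adds one pair. If the true cut separates that pair, a recursive call covers this possibility with a certificate of higher order.

> **Algorithm 3.** Subroutine $\mathsf{Search}(\kappa)$
>
> 1. Let $E:=\emptyset$.
> 2. While some balanced cut $T$ agrees with $\kappa$ and satisfies $E\cap(T\times\bar T)=\emptyset$, choose one and do the following.
>    - If $\mathsf{Transfer}(T)$ returns a skeleton, return it.
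>    - Obtain $(i,j)$ and $\kappa_{ij}$ from $\mathsf{RankQuartetTest}(\kappa,T)$, and add $(i,j)$ to $E$.
>    - If $\kappa_{ij}$ has order at most $w$ and $\mathsf{Search}(\kappa_{ij})$ returns a skeleton, return it.
> 3. Return $\bot$.

> **Algorithm 4.** Subroutine $\mathsf{Transfer}(T)$
>
> 1. Draw uniform points $x^1,\dots,x^N$ and query the matrix $(f(x^a_T,x^b_{\bar T}))_{a,b\le N}$.
> 2. If its rank is at least $K$, return $\bot$.
> 3. Otherwise return the skeleton given by a largest nonsingular submatrix. This is empty if the rank is zero.

The parameters $N$, $\delta$ and $\eta'$ are set in Appendix C.

**Theorem 1.** For every $w\ge2$ there is a constant $C_w$ such that the following holds for all $\epsilon,\eta\in(0,1/2)$. Given membership queries to a function $f$ of width at most $w$ on $n$ variables, Algorithm 2 runs in time $(n/(\epsilon\eta))^{C_w}$. With probability at least $1-\eta$, it returns a hypothesis that disagrees with $f$ on at most an $\epsilon$ fraction of the cube. The hypothesis is a formula with $n^{O(w)}$ gates, depth $O(\log n)$ and fan-in at most $2^{w+1}$.

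**Theorem 2.** For every fixed $t$ there is an algorithm with running time $\operatorname{poly}(n,1/\epsilon,1/\eta)$ that, under Conditions 1 and 2, returns with probability at least $1-\eta$ a circuit $h$ satisfying
$$\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\epsilon.$$

The bounds do not involve the depth of the hidden tree, the influences of the variables or the probabilities of the hidden states. The learner is improper: its output need not have bounded treewidth. The exponent $C_w$ given by our proof is a tower of exponentials of fixed height in $w$, so the theorems establish polynomial-time learnability but do not give a practical method.

## A Local witnesses of large rank

### A.1 Pieces of a tree

Fix a set $X$ and a tree showing that its width is at most $W$. A *piece* is a nonempty set of the form $L(u)$, or $L(u)\setminus L(v)$ with $v$ below $u$.

A piece has at most $q:=W^W$ classes. Indeed, an assignment to $L(u)\setminus L(v)$ induces a map from the classes of $L(v)$ to those of $L(u)$, and this map determines its class.

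**Lemma 6 (Partition).** If $P$ is a piece and $1\le s\le|P|$, then $P$ is a disjoint union of at most $10|P|/s$ pieces of size at most $s$.

*Proof.* We first split a piece with $|P|\ge2$ into at most five pieces of size at most $|P|/2$, discarding empty parts. Let $p$ be a lowest node in the subtree of $u$ with $|L(p)\cap P|>|P|/2$. It is internal. Its two children give pieces of size at most $|P|/2$ that partition $L(p)\cap P$.

The remainder $P\setminus L(p)$ has size less than $|P|/2$. If $v$ is absent or lies below $p$, the remainder is $L(u)\setminus L(p)$. Otherwise $p$ and $v$ are incomparable. Let $a$ be their lowest common ancestor, with children $a_p$ and $a_v$ leading to them. The remainder is then the union of $L(u)\setminus L(a)$, $L(a_p)\setminus L(p)$ and $L(a_v)\setminus L(v)$.

Now keep splitting every piece larger than $s$. For each $j\ge0$, the split pieces with size in $(2^js,2^{j+1}s]$ are pairwise disjoint, so there are at most $|P|/(2^js)$ of them. Hence there are at most $2|P|/s$ splits, each producing at most five pieces. ∎

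Choose any signs $\chi_i=\pm(-1)^{x_i}$. For uniform $x$, put
$$G_P:=\mathbb E\Bigl[\sum_{i\in P}\chi_i\ \Big|\ \text{class of }x_P\Bigr].$$

**Lemma 7 (Loss of variance).** Let $k:=(48q)^4$ and $\theta:=1+1/(32q^2)$. Define $\alpha\in(1/2,1)$ by $(10k)^{1-\alpha}=\theta$. Every piece $P$ of size $s$ satisfies
$$\mathbb EG_P^2\le ks^\alpha,\qquad \mathbb EG_P^4\le8k^2s^{2\alpha}.$$

*Proof.* We use induction on $s$. For $s\le k$, Jensen's inequality bounds the two moments by $s$ and $3s^2$, which suffices.

For $s>k$, partition $P$ into at most $10k$ pieces $P_j$ of sizes $s_j\le s/k$. The variables $G_j:=G_{P_j}$ are independent and centered. Let $Z:=\sum_jG_j$ and $\sigma^2:=\mathbb EZ^2$. Since the classes of the parts determine the class of $P$,
$$G_P=\mathbb E[Z\mid\text{class of }x_P].$$
Concavity gives $\sum_js_j^\alpha\le\theta s^\alpha$. With $\nu:=\theta ks^\alpha$, the induction hypothesis yields
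$$\sigma^2\le\nu,\qquad \sum_j\mathbb EG_j^4\le8k^2(s/k)^\alpha\,\theta s^\alpha\le8k^{-1/2}\nu^2.$$
Therefore
$$\mathbb EG_P^4\le\mathbb EZ^4\le3\sigma^4+\sum_j\mathbb EG_j^4\le4\nu^2\le8k^2s^{2\alpha}.$$

It remains to bound the second moment. If $\sigma^2\le\nu/2$, then $\mathbb EG_P^2\le\nu/2\le ks^\alpha$. Otherwise Cauchy–Schwarz gives
$$\sum_j\mathbb E|G_j|^3\le\sigma\sqrt8\,k^{-1/4}\nu\le6k^{-1/4}\sigma^3=\frac{\sigma^3}{8q}.$$
The Berry–Esseen theorem for independent summands bounds the Kolmogorov distance between $Z/\sigma$ and a standard normal by $\sum_j\mathbb E|G_j|^3/\sigma^3$ [23]. So $Z$ lies in any given interval of radius $\sigma/(4q)$ with probability at most $1/(4q)+2/(8q)=1/(2q)$.

Since $G_P$ takes at most $q$ values, $|Z-G_P|>\sigma/(4q)$ with probability at least $1/2$. Thus
$$\mathbb EG_P^2=\sigma^2-\mathbb E(Z-G_P)^2\le\Bigl(1-\frac1{32q^2}\Bigr)\theta ks^\alpha\le ks^\alpha.\qquad∎$$

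### A.2 Proof of Lemma 2

Choose the signs so that $\mathbb E[\chi_i\mid X]=|b_i|$. Put $s:=(m/\ell)^{1/(2-\alpha)}\in[1,m]$ and $\lambda:=s^{-1/2}$. Partition all the variables into at most $10m/s$ pieces of size at most $s$, with corresponding variables $G_j$, and let $Z:=\sum_jG_j$. The classes of these pieces determine membership in $X$, so
$$\sum_i|b_i|=\mathbb E[Z\mid X].$$

By Jensen's inequality, $\mathbb Ee^{aG_j}\le e^{a^2s/2}$ for all real $a$. Hence $\mathbb Ee^{2\lambda|G_j|}\le2e^2$. Using $e^a\le1+a+\frac12a^2e^{|a|}$, Cauchy–Schwarz and Lemma 7,
$$\mathbb Ee^{\lambda G_j}\le1+\frac{\lambda^2}2\,(\mathbb EG_j^4)^{1/2}(2e^2)^{1/2}\le\exp(6ks^{\alpha-1}).$$
By independence, $\ln\mathbb Ee^{\lambda Z}\le60kms^{\alpha-2}=60k\ell$. Another application of Jensen's inequality gives
$$\lambda\,\mathbb E[Z\mid X]\le\ln\mathbb E[e^{\lambda Z}\mid X]\le\ell+60k\ell.$$
So $\frac1m\sum_i|b_i|\le61k(\ell/m)\sqrt s$. This is the claim, with $C=61k$ and $c=(1-\alpha)/(2-\alpha)$. ∎

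### A.3 Proof of Lemma 3

Choose an integer $\Lambda\ge3$ with $(6C^2/c)(3/\Lambda)^c\le1/4$. The procedure starts with $Y$ equal to the set of all coordinates. While $|Y|>\Lambda\ell$, it performs the following round.

1. Sample uniform points of $Q(z,Y)$. From those that lie in $X$, estimate the biases of $X\cap Q(z,Y)$. If there are none, set the estimates to zero.
2. Remove from $Y$ the coordinate with the smallest estimated absolute bias, breaking ties by index.

Finally it searches $Q(z,Y)$ exhaustively and returns a point of $X$, or $z$ if there is none.

Take enough samples that, whenever $X$ has density at least $e^{-3\ell}$ in the current subcube, all estimates of the round are within $1/(8m)$ except with probability $e^{-\ell}/m$. By Hoeffding's inequality, $\operatorname{poly}(m,e^\ell)$ samples suffice. The running time and (a) follow.

For (b), fix the coins. The procedure reads $z_i$ only after removing $i$ from $Y$, so its loop is a decision tree in $z$. The final subcubes therefore partition the cube, and each has dimension at most $\Lambda\ell$. The output can equal $x$ only if $z$ lies in the part containing $x$.

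For (c), let $\mu_j$ be the density of $X$ in the subcube after $j$ rounds. Stop at the first time $\tau$ at which the loop has ended, or $\mu_\tau<e^{-3\ell}$, or the next estimates are inaccurate.

Consider a round before stopping, with $p>\Lambda\ell$ free coordinates. Lemma 2 applies to the restricted set with parameter $3\ell$. So the bias $b$ of the chosen coordinate satisfies
$$b^2\le2C^2(3\ell/p)^{1+c}+\frac1{8m^2}\le\frac12.$$
Summing over the rounds,
$$\sum b^2\le\frac{6C^2}c\Bigl(\frac3\Lambda\Bigr)^c\ell+\frac18\le\frac\ell2.$$

The bit of $z$ read in a round is uniform given the past. It multiplies the density by $1+b$ or $1-b$, with equal probability. The reciprocal of the density is thus multiplied in expectation by $1/(1-b^2)\le e^{2b^2}$. Hence $\mu_j^{-1}\exp(-2\sum b^2)$, with the sum over the first $j$ rounds, is a supermartingale up to time $\tau$. It follows that
$$\mathbb E\mu_\tau^{-1}\le e^\ell\mu_0^{-1}\le e^{2\ell}.$$
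By Markov's inequality, $\Pr[\mu_\tau<e^{-3\ell}]\le e^{-\ell}$. Inaccurate estimates stop the process with probability at most $e^{-\ell}$. In the remaining case, the final subcube meets $X$. ∎

### A.4 Proof of Lemma 4

We will steer columns so that they differ on a few given rows. In order to steer the rows afterwards, we need these columns to differ on many rows, even though they were chosen with the given rows in view. The next lemma provides this.

Write $d(y,y')$ for the fraction of rows on which columns $y$ and $y'$ of $F_T$ differ. Call a random point of $\{0,1\}^V$ *$H$-smooth* if it takes each value with probability at most $H2^{-n}$.

**Lemma 8 (Separation).** Let $u,y,y'$ be jointly distributed so that each of $(u,y)$ and $(u,y')$ is $H$-smooth. For every $\tau>0$ and every integer $R\ge1$,
$$\Pr\bigl[f(u,y)\ne f(u,y')\text{ and }d(y,y')\le\tau\bigr]\le\frac{6Hn}R+R\tau.$$

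*Proof.* Draw $R$ uniform rows, independently of $(u,y,y')$. For each column $v$, let $\phi(v)$ be the lexicographically first column that agrees with $v$ on these rows. Let $\Delta:=\max_vd(v,\phi(v))$. A union bound over pairs of columns gives $\Pr[\Delta>a]\le4^ne^{-Ra}$. Hence $\mathbb E\Delta\le(n\ln4+1)/R\le3n/R$.

Given the drawn rows, the set $\{(u',v):f(u',v)\ne f(u',\phi(v))\}$ has density at most $\Delta$. By smoothness, each of $(u,y)$ and $(u,y')$ falls in it with overall probability at most $3Hn/R$. If neither does and $f(u,y)\ne f(u,y')$, then $\phi(y)\ne\phi(y')$. For a pair with $d(y,y')\le\tau$, the latter event has probability at most $R\tau$. ∎

Use Lemma 3 with $W=w^K$, and set
$$N_0:=\Bigl\lceil\frac2\delta\ln\frac4\gamma\Bigr\rceil,\qquad \ell_1:=\Bigl\lceil\ln\frac{8K2^K}{\delta\gamma}\Bigr\rceil,\qquad H:=2^{\Lambda\ell_1},$$
$$\gamma':=\frac\gamma{4N_0K4^K},\qquad R:=\Bigl\lceil\frac{12Hn}{\gamma'}\Bigr\rceil,\qquad \ell_2:=\Bigl\lceil\ln\frac{2R}{\gamma'}\Bigr\rceil.$$
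The procedure $\mathsf{Localize}(T,z)$ has three steps.

1. Draw $N_0$ independent $K$-tuples of uniform rows. For each tuple $(u_1,\dots,u_K)$ and each pattern $\pi\in\{0,1\}^K$, compute the column
$$\mathsf{Steer}\bigl(\{y:f(u_a,y)=\pi_a\text{ for all }a\},\ z_{\bar T},\ \ell_1\bigr).$$
2. For each pair $y,y'$ of computed columns, compute the row
$$\mathsf{Steer}\bigl(\{u:f(u,y)\ne f(u,y')\},\ z_T,\ \ell_2\bigr).$$
3. Among the rows from step 2 and the columns from step 1, look for a nonsingular submatrix of order $w+1$. Return the coordinates at which one of its rows or columns differs from $z$. Return $\emptyset$ if there is no such submatrix.

Both $\ell_1$ and $\ell_2$ are $O(\log(n/(\delta\gamma)))$. So the time is polynomial, and $|Y|\le(w+1)\Lambda(\ell_1+\ell_2)$. All the steered sets have width at most $w^K$. Suppose now that $T$ is $\delta$-wide. We exclude four events, each of probability at most $\gamma/4$.

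*No good tuple.* Call a pattern *heavy* for a tuple if its set in step 1 has density at least $\delta/(2K2^K)$. Call a tuple *good* if it has at least $K$ heavy patterns. A random tuple and $K$ random columns give $K$ distinct patterns with probability at least $\delta$. One of these patterns fails to be heavy with probability at most $\delta/2$. So a tuple is good with probability at least $\delta/2$, and all $N_0$ tuples fail with probability at most $\gamma/4$.

*Column steering fails.* Take the first good tuple and $K$ of its heavy patterns. This choice is independent of $z$ and of the steering coins. By Lemma 3(c), one of these $K$ calls fails with probability at most $2Ke^{-\ell_1}\le\gamma/4$.

*Two columns differ on a row of their tuple but are close.* Given all the tuples, each computed column obeys Lemma 3(b). So a row of a tuple and a column computed for that tuple form an $H$-smooth point. Apply Lemma 8 with $\tau=e^{-\ell_2}$. Its bound is at most $\gamma'$, and there are at most $N_0K4^K$ choices of a tuple, a row and two patterns.

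Outside these three events, we have $K$ computed columns at pairwise distance more than $e^{-\ell_2}$.

*Row steering fails.* Step 1 does not use $z_T$, so $z_T$ is uniform given its outcome. By Lemma 3(c), step 2 fails on some pair of these $K$ columns with probability at most $2K^2e^{-\ell_2}\le\gamma/4$.

Outside all four events, the matrix in step 3 has at least $K=2^w+1$ distinct columns. A $0/1$ matrix of rank $r$ has at most $2^r$ distinct columns, so its rank exceeds $w$. The submatrix chosen in step 3 lies inside $Q(z,Y)$, which proves the lemma. ∎

## B Analysis of the rank quartet test

### B.1 Proof of Lemma 1

We drop the subscripts of $\rho$. Let $i\in Y\setminus(A\cup B)$. By multilinearity, row $a$ of $M_{A,B}$ is the combination of rows $(a,0)$ and $(a,1)$ of $M_{A+i,B}$ with coefficients $1-\xi_i$ and $\xi_i$. So the row space of $M_{A,B}$ lies in that of $M_{A+i,B}$. This gives monotonicity in $A$, and monotonicity in $B$ is symmetric.

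Shrinking $Y$ substitutes $\xi_i=z_i$ into a polynomial matrix, which cannot raise its rank. Finally, $M_{Y\cap T,\,Y\setminus T}$ is a submatrix of $F_T$. This proves (a).

For (b), we first show that for disjoint $A',B'\subseteq Y$ and any $S\subseteq Y\setminus B'$,
$$\rho(A'+i,B')=\rho(A',B')\ \text{ for all }i\in S\quad\Longrightarrow\quad\rho(A'\cup S,B')=\rho(A',B').\tag{4}$$
Let $U$ consist of the nonzero rows of the reduced row echelon form of $M_{A',B'}$. For $i\in S$, the matrix $M_{A'+i,B'}$ has the same row space, and hence the same nonzero echelon rows. Its entries do not involve $\xi_i$, so neither do those of $U$. Thus $U$ is free of all $\xi_i$ with $i\in S$.

Now $M_{A',B'}=M'U$, where $M'$ consists of the pivot columns of $M_{A',B'}$ and has polynomial entries. Substituting Boolean values for $\xi_{S\setminus A'}$ shows that every row of $M_{A'\cup S,B'}$ lies in the row space of $U$. This proves (4).

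Suppose that $\rho(A+i,B+j)=\rho(A,B)=:r$ for all $i\in I$ and $j\in J$. By monotonicity, $\rho(A,B+j)=r$. So (4) gives $\rho(I,B+j)=r$ for every $j\in J$. Then $\rho(I,B)=r$ as well, and the transpose of (4) gives $\rho(I,J)=r$. This is the contrapositive of (b). ∎

### B.2 Proof of Lemma 5

A valid certificate of order $r$ has some successful trial. If it agrees with $T^*$, then Lemma 1(a) and (2) give $r\le w$. This proves (a).

For (b), run a trial of $\kappa$, and also run $\mathsf{Localize}(T,z)$ at the same point $z$. Let $Y$ be the union of the resulting sets. By validity, Lemma 4 and monotonicity in $Y$, with probability at least $n^{-2r}-\gamma\ge\frac12n^{-2r}$ we have both
$$\rho_{z,Y}(A,B)\ge r\qquad\text{and}\qquad\rho_{z,Y}(Y\cap T,Y\setminus T)\ge w+1.$$
In this event $Y\cap T$ and $Y\setminus T$ are nonempty. Moreover, some $i\in Y\cap T$ and $j\in Y\setminus T$ satisfy $\rho_{z,Y}(A+i,B+j)\ge r+1$. This follows from Lemma 1(b) if $\rho_{z,Y}(A,B)=r$, and from monotonicity otherwise. For this pair, the trial of $\kappa_{ij}$ with the same randomness succeeds.

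There are at most $n^2/4$ pairs, so some $\kappa_{ij}$ has success probability at least $2n^{-2r-2}$. If all estimates are accurate, the selected certificate has success probability at least $n^{-2r-2}$ and is therefore valid. By Hoeffding's inequality, $O(n^{4r+4}\log(n/\eta'))$ trials per pair suffice.

In each trial, $|Y|=O(\log(n/\delta))$ and the matrix has at most $2^{w+1}$ rows and columns. Its entries are found with $2^{|Y|}$ queries. Each of its minors has degree at most $2^{w+1}$ in each indeterminate, and so can be expanded in time $2^{O(|Y|)}$. The rank is thus computed exactly in polynomial time. ∎

## C Analysis of Quartet Recursive Splitting

### C.1 Overview

The argument has three steps.

1. The cut required by the loop of $\mathsf{Search}$ can be found efficiently (Lemma 9).
2. $\mathsf{Transfer}$ rejects only wide cuts and returns only accurate skeletons (Lemma 10).
3. Some branch of $\mathsf{Search}$ keeps agreeing with $T^*$, and this branch cannot run out of cuts (Lemma 11).

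Theorem 1 then follows by adding the errors of the recursion. Theorem 2 follows by composing the circuit with a sampler for $\mathcal D$.

### C.2 Proof of Theorem 1

**Lemma 9 (Proposing a cut).** Given $A$, $B$ and $E$, one can find in polynomial time a balanced cut $T$ with $A\subseteq T$, $B\subseteq\bar T$ and $E\cap(T\times\bar T)=\emptyset$, or decide that none exists.

*Proof.* View $E$ as a directed graph. The last condition says that $T$ is closed under following arcs. At most two strongly connected components have more than $n/3$ vertices. Try every way of adding each of them to $A$ or to $B$.

Let $T_-$ be the set of vertices reachable from $A$, and $T_+$ the set of vertices that cannot reach $B$. A solution lies between these sets. So it requires $T_-\subseteq T_+$, $|T_-|\le2n/3$ and $|T_+|\ge n/3$.

If these conditions hold, start from $T_-$ and add the components of $T_+\setminus T_-$ in reverse topological order. Every intermediate set is closed, and each step adds at most $n/3$ vertices. The first set of size at least $n/3$ is therefore a solution. ∎

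Consider one call of Algorithm 2, with $n\ge2$ variables, accuracy $\epsilon$ and allowed failure probability $\eta_0$. Put $\eta':=\eta_0/(6n^{2w+2})$. Choose $N=O(\epsilon^{-1}\log(1/(\epsilon\eta')))$ such that
$$(N+1)^{2K}e^{-\epsilon(N-2K)/2}\le\eta',$$
and put $\delta:=\eta'N^{-2K}$. Call a skeleton *accurate* if (3) fails on at most an $\epsilon/2$ fraction of inputs.

**Lemma 10 (Checking a cut).** For any fixed $T$, the probability that $\mathsf{Transfer}(T)$ returns an inaccurate skeleton is at most $\eta'$. If $T$ is not $\delta$-wide, the probability that it returns $\bot$ is at most $\eta'$.

*Proof.* A largest nonsingular submatrix reproduces the whole sampled matrix through (3). In particular, (3) holds at every $x^a$. There are at most $(N+1)^{2K}$ choices for the row and column indices of the submatrix. For each choice, at least $N-2K$ sample points are independent of the skeleton it defines. An inaccurate skeleton fits all of them with probability at most $e^{-\epsilon(N-2K)/2}$. A union bound gives the first claim.

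The sampled rows and columns are mutually independent and uniform. If $T$ is not $\delta$-wide, each of the at most $N^{2K}$ submatrices of order $K$ is nonsingular with probability less than $\delta$. This gives the second claim. ∎

**Lemma 11 (Search succeeds).** On the empty certificate, $\mathsf{Search}$ runs in time $\operatorname{poly}(n/(\epsilon\eta_0))$. It returns an accurate skeleton with probability at least $1-\eta_0$.

*Proof.* Each iteration adds to $E$ a pair from $T\times\bar T$, and this pair is new by the choice of $T$. So each loop has at most $n^2$ iterations. Calls are made only at orders $0,\dots,w$, so there are at most $2n^{2w+2}$ iterations in total. Each takes polynomial time, by Lemmas 5 and 9.

An iteration can go wrong in three ways:

- $\mathsf{Transfer}$ returns an inaccurate skeleton;
- $\mathsf{Transfer}$ rejects a cut that is not $\delta$-wide;
- the quartet test receives a valid certificate and a $\delta$-wide cut, and returns an invalid certificate.

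Every subroutine uses fresh randomness, so each of these events has probability at most $\eta'$ given the past. With probability at least $1-\eta_0$, none ever occurs. Assume this. Then every returned skeleton is accurate. By induction on the order, every certificate produced is valid, including those of order $w+1$.

We claim that a call whose certificate $\kappa$ agrees with $T^*$ does not return $\bot$. Suppose otherwise, and take such a call of the largest order. When its loop ended, the balanced cut $T^*$ was no longer available. So $E$ contained a pair $(i,j)$ with $i\in T^*$ and $j\notin T^*$.

The certificate $\kappa_{ij}$ produced with that pair agrees with $T^*$ and is valid. By Lemma 5(a) its order is at most $w$, so $\mathsf{Search}(\kappa_{ij})$ was called. That call must have returned $\bot$, which contradicts the choice of $\kappa$.

The empty certificate agrees with $T^*$, so the lemma follows. ∎

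We now complete the proof of Theorem 1. Every recursive target is a restriction of $f$, and so has width at most $w$. The number of variables shrinks by a factor of at least $3/2$ at each level. The depth is thus at most $D:=\lceil\log_{3/2}n\rceil$, and there are at most $(2K)^{D+1}$ calls. Give each call the failure probability $\eta_0:=\eta(2K)^{-D-1}$. Every requested accuracy is at least $\epsilon(4K)^{-D}$. By Lemma 11, the total time is polynomial in $n/(\epsilon\eta)$, and all skeletons are accurate with probability at least $1-\eta$.

In that case, the hypothesis of a call is correct wherever (3) holds and all its recursive hypotheses are correct. By induction, the error of a call with accuracy $\epsilon$ is at most
$$\frac\epsilon2+2K\cdot\frac\epsilon{4K}=\epsilon.$$
Each call contributes one gate, of fan-in at most $2(K-1)=2^{w+1}$. ∎

### C.3 Proof of Theorem 2

By Condition 2, each variable has at most $t$ parents in $G$. Let $p_{i,\pi}$ be the probability that $x_i=1$ given that its parents take the values $\pi$.

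**Estimating the distribution.** For all $i$ and $\pi$, estimate the probabilities of the events $\{x_{\mathrm{pa}(i)}=\pi\}$ and $\{x_{\mathrm{pa}(i)}=\pi,\ x_i=1\}$ by their empirical frequencies, to within $a:=\epsilon/(8n2^t)$. Polynomially many samples achieve this with probability at least $1-\eta/3$.

Let $\tilde p_{i,\pi}$ be the ratio of the two frequencies, with $0/0=0$. Then
$$\Pr[x_{\mathrm{pa}(i)}=\pi]\,|p_{i,\pi}-\tilde p_{i,\pi}|\le2a.$$
Round $\tilde p_{i,\pi}$ to the nearest multiple $\hat p_{i,\pi}$ of $2^{-\beta}$, where $\beta:=\lceil\log_2(4n/\epsilon)\rceil$. Let $\hat{\mathcal D}$ be the resulting Bayesian network. Coupling the two networks in topological order gives
$$\mathrm{TV}(\mathcal D,\hat{\mathcal D})\le\sum_{i,\pi}\Pr_{\mathcal D}[x_{\mathrm{pa}(i)}=\pi]\,|p_{i,\pi}-\hat p_{i,\pi}|\le n(2^{t+1}a+2^{-\beta})\le\frac\epsilon2.$$

**Reducing to uniform inputs.** A *seed* consists of one uniform $\beta$-bit integer $U_{i,\pi}$ for each pair $(i,\pi)$. Define $x=\mathsf{Gen}(U)$ in topological order by
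$$x_i:=\mathbf 1\bigl[U_{i,\pi}<2^\beta\hat p_{i,\pi}\bigr],\qquad\text{where }\pi=x_{\mathrm{pa}(i)}.$$
Then $\mathsf{Gen}(U)\sim\hat{\mathcal D}$.

The function $f\circ\mathsf{Gen}$ has a circuit of treewidth $O(2^t)$. To see this, note that comparing an integer with a constant is a read-once formula. The selection among the comparisons for $x_i$ uses $O(2^t)$ gates, and these meet the old circuit only at $x_i$ and its parents. Those vertices form a clique in the graph of Condition 2, so they share a bag of its tree decomposition. Attach to that bag a new one containing the clique, the selection gates and the outputs of the comparisons. The comparison formulas are trees hanging from the new bag.

By Fact 1, the width of $f\circ\mathsf{Gen}$ is bounded in terms of $t$. A query to it costs one query to $f$. So with probability at least $1-\eta/3$, Theorem 1 gives in polynomial time a hypothesis $h'$ with error at most $\epsilon\eta/6$ on uniform seeds.

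**Returning to the original inputs.** For each $(i,\pi)$, draw three independent values once and for all. The value $U^*_{i,\pi}$ is uniform. For $b\in\{0,1\}$, the value $U^b_{i,\pi}$ is uniform given that the comparison has outcome $b$, and is arbitrary if that outcome is impossible.

Let $\mathsf{Seed}(x)$ use $U^{x_i}_{i,\pi}$ when $\pi=x_{\mathrm{pa}(i)}$, and $U^*_{i,\pi}$ otherwise. Output $h:=h'\circ\mathsf{Seed}$.

For each $x$ in the support of $\hat{\mathcal D}$, the point $\mathsf{Seed}(x)$ is uniform on $\mathsf{Gen}^{-1}(x)$ over these draws. Hence the expected error of $h$ under $\hat{\mathcal D}$ equals the error of $h'$ on uniform seeds. By Markov's inequality, the error of $h$ under $\hat{\mathcal D}$ is at most $\epsilon/2$ with probability at least $1-\eta/3$. Adding the total variation bound and the three failure probabilities completes the proof. ∎
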